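# CMA-ES at its default learning rates: linear convergence and the critical rate of covariance adaptation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We analyse the CMA-ES with rank-μ covariance update and step-size control, without evolution paths, on convex quadratics in dimension $d$. Published convergence proofs require a small learning rate for the mean. We keep the default value $1$, together with the default population size, positive weights and covariance learning rate. For all large $d$, we prove linear convergence at the rate $\Theta(1/d)$ per function evaluation, for every Hessian and every initial state. We also determine how the largest admissible covariance learning rate scales with the population size $\lambda$. For $\lambda_0\le\lambda\le d^{1/100}$ it is of order $\lambda^2/d^2$, which exceeds the default by a factor of order $\lambda$. Above this scale the covariance matrix degenerates exponentially fast.

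## 1. Introduction

The covariance matrix adaptation evolution strategy (CMA-ES) [1, 2] is a standard method for optimisation without gradients, used in machine learning for policy search and hyper-parameter tuning. Each iteration draws $\lambda$ points from a Gaussian law $N(m,\sigma^2C)$, ranks them, and updates $m$, $\sigma$ and $C$ from the best ones. On a convex quadratic, $C$ is observed to approach a multiple of the inverse Hessian. From then on, progress does not depend on the conditioning of the problem.

The parameters of the method were calibrated by experiment. The defaults [3] are $\lambda=4+\lfloor3\log d\rfloor$, a learning rate $c_m=1$ for the mean, and a learning rate $c_\mu$ of order $\lambda/d^2$ for the rank-μ update of $C$. Glasmachers and Krause [4] point out that this update can be shown to be stable for small enough learning rates, and that stability at the rates used in practice is an open problem.

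Two features make these rates hard to analyse. The matrix $C$ has about $d^2/2$ entries and is updated from about $\log d$ samples, so each update is mostly noise. Moreover, with $c_m=1$ the mean and the step size move on the same time scale, so neither can be averaged out.

We solve this problem in high dimension for the algorithm without evolution paths, and we locate the learning rate at which stability is lost.

### 1.1. Related work

The rank-μ update is a stochastic natural gradient step [5, 6]. Idealised versions of it are analysed in [7, 8]. For strategies without covariance adaptation, linear behaviour is established in [9], and explicit rates for the (1+1)-ES are given in [10]. These rates deteriorate with the condition number. A rate independent of the Hessian is proved in [4] for a different algorithm, which estimates curvature from function values.

The closest work is that of Gissler and co-authors. They prove irreducibility of a Markov chain underlying the CMA-ES [11]. The thesis [12] derives linear convergence on ellipsoidal functions in fixed dimension, under smallness conditions on the learning rates that include $c_m$. The recent paper [13] treats convergence of evolution strategies to local minima, and there too positivity of the rate is obtained for small $c_m$ and large damping. The framework of [11, 12] includes a rank-one update, which we omit.

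Our proof borrows three devices. Potentials that penalise a badly adapted step size are standard in this subject, see [10]. The smallest eigenvalue is controlled by a scale-invariant version of the barrier of [14, 15], in the variational form of [16]. The bound on the speed of convergence adapts the hit-and-run argument of Jägersküpper [17].

### 1.2. Limitations and further developments

The full default algorithm also has two evolution paths, a rank-one update and, in recent versions, negative weights. Our results do not cover these components: in the notation of [3] we take $c_\sigma=1$ and $c_1=0$. The constants are absolute but not optimised, so the statement about default parameters is asymptotic in $d$. Above the critical learning rate we prove that the covariance degenerates, and we leave the behaviour of the mean open.

### 1.3. Contributions

1. We prove linear convergence with $c_m=1$ and the default $\lambda$ and $c_\mu$, with matching upper and lower bounds on the rate (Theorem 4.1 and Corollary 4.2).
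2. We show that covariance adaptation is stable for $c_\mu\le c_0\lambda^2/d^2$ and unstable for $c_\mu\ge K_0\lambda^2/d^2$ (Theorem 3.1). Both statements concern the actual stochastic iteration, with its own step-size rule, over an infinite horizon.

### 1.4. A toy model

Suppose that the ranking is independent of the samples $z_j\sim N(0,I)$. In whitened coordinates the covariance is multiplied by $(1-c)I+cZ$, where $c=c_\mu$, $Z=\sum_jw_jz_jz_j^T$, and the weights sum to one. Since $\mathbb EZ=I$, nothing happens on average.

However, $Z$ has rank at most $\lambda$, and its non-zero eigenvalues are close to $w_jd$. Consider the log-determinant of $C$ restricted to a fixed subspace of dimension $d/2$, minus half of $\log\det C$. A second-order expansion shows that this measure of anisotropy grows by about $c^2d^2\sum_jw_j^2/8$ per step, which is of order $c^2d^2/\lambda$. The fluctuations of the squared samples therefore spread the spectrum, and selection has to work against them.

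## 2. Preliminaries

Let $f(x)=\frac12(x-x^*)^TH(x-x^*)$ on $\mathbb R^d$, with $H$ positive definite. The algorithm uses only ranks, so it runs identically on any strictly increasing transformation of $f$. The default weights and the effective sample size are
$$w_i\propto\Big(\log\frac{\lambda+1}2-\log i\Big)_+,\qquad\sum_{i=1}^\lambda w_i=1,\qquad\mu=\Big(\sum_iw_i^2\Big)^{-1}.$$

**Definition 2.1** (CMA-ES without evolution paths). Given the state $(m,\sigma,C)$, draw independent $z_1,\dots,z_\lambda\sim N(0,I)$. Let $R_j$ be the rank of $f(m+\sigma C^{1/2}z_j)$ in increasing order, and put
$$g=\sum_jw_{R_j}z_j,\qquad Z=\sum_jw_{R_j}z_jz_j^T,\qquad M=(1-c)I+cZ,\qquad\zeta=\frac2{d_\sigma}\Big(\frac{\sqrt\mu\,|g|}{\mathbb E|z_1|}-1\Big).$$
The next state is
$$m^+=m+\sigma C^{1/2}g,\qquad\sigma^+=\sigma e^{\zeta/2},\qquad C^+=C^{1/2}MC^{1/2}.$$
Here $c=c_\mu\in(0,1)$. The initial state is arbitrary, with $\sigma_0>0$ and $C_0$ positive definite.

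**Assumption 2.2.** The damping satisfies $1\le d_\sigma\le2$, and $\lambda_0\le\lambda\le d^{1/100}$, where $\lambda_0$ is a sufficiently large absolute constant.

**Definition 2.3.** Let $\Sigma_t=H^{1/2}C_tH^{1/2}$. We denote by $\kappa_t\ge1$ the ratio of the average eigenvalue of $\Sigma_t$ to its smallest eigenvalue.

Thus $\kappa_t=1$ exactly when $C_t$ is proportional to $H^{-1}$.

## 3. Scaling rules: a heuristic derivation

Up to an increasing affine map, a sample $z$ is ranked by $\langle a,z\rangle+\frac12z^TBz$, where $B$ has trace one and its spectrum is proportional to that of $\Sigma_t$. Let $r=|a|$. When the linear term dominates, a first-order expansion gives positive constants $c_w$, $c_2$, $k$ such that
$$\mathbb EZ-I\approx-\frac{c_w}rB+k\,\frac{aa^T}{r^2},\qquad\mathbb E\big[\mu|g|^2-d\big]\approx\mu c_w^2-\frac{c_2}r.$$

The second expression drives the step size, and $\mu$ is of order $\lambda$. So $r$ settles at order $1/\lambda$. By the first expression, selection then acts on the log-eigenvalues with a total restoring force of order $c\lambda$. Balancing this against the spreading $c^2d^2/\lambda$ of the toy model gives $c\asymp\lambda^2/d^2$.

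A larger population thus helps twice. It averages the noise, and it allows longer trial steps, which see more curvature. The following theorem confirms this calculation.

**Theorem 3.1.** *There are absolute constants $c_0,K_0,L,\gamma_0>0$ such that the following holds under Assumption 2.2.*

*(i) If $c\le c_0\lambda^2/d^2$, then almost surely the set $\{t:\kappa_t\le L\}$ has lower density at least $9/10$. Its first element has expectation at most*
$$K_0\,d\,\Big(\frac{1+\log\kappa_0}{c\lambda}+\frac{|C_0^{-1/2}(m_0-x^*)|}{\sigma_0}\Big).$$

*(ii) If $c\ge K_0\lambda^2/d^2$, then almost surely*
$$\liminf_{t\to\infty}\frac1t\log\kappa_t\ge\gamma_0\min\Big\{\frac{c^2d}\lambda,\frac\lambda d\Big\}.$$

## 4. Linear convergence at the default learning rates

Throughout the stable range, the algorithm converges at a rate that does not depend on $H$.

**Theorem 4.1.** *Under Assumption 2.2, if $c\le c_0\lambda^2/d^2$, then almost surely*
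$$-\frac{2\lambda}d\le\liminf_{t\to\infty}\frac1t\log f(m_t)\le\limsup_{t\to\infty}\frac1t\log f(m_t)\le-\frac{\gamma_0\lambda}d.$$

**Corollary 4.2.** *Take the default values*
$$\lambda=4+\lfloor3\log d\rfloor,\qquad c=\frac{2(\mu-2+1/\mu)}{(d+2)^2+\mu},\qquad d_\sigma=2.$$
*There is an absolute constant $d_0$ such that the conclusions of Theorems 3.1(i) and 4.1 hold for all $d\ge d_0$, all $H$ and all initial states.*

Here $d_\sigma=2$ is the default damping formula evaluated at $c_\sigma=1$. The corollary follows because $c\le2\lambda/d^2$ and $\lambda\to\infty$.

The proof needs no small learning rate for the mean because the expected step never overshoots along an eigendirection (Lemma 5.1), while its noise has covariance $O(1/\lambda)$ (Lemma 5.7). All proofs are given in the Appendix. They do not rely on the heuristics of Sections 1.4 and 3.

## 5. Appendix

### 5.1. Setting of the problem

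The letters $\gamma,K$ denote positive absolute constants that may change from line to line. The symbol $o(1)$ denotes a quantity bounded by a function of $\lambda$ alone that tends to zero. Since $d\ge\lambda^{100}$, negative powers of $d$ are $o(1)$. We put $D=d^{1/25}\ge\lambda^4$.

We write $\|\cdot\|_k$ for $L^k$ norms, and $\|\cdot\|_F$, $\|\cdot\|_*$, $\|\cdot\|_{\rm op}$ for the Frobenius, nuclear and operator norms. In one-step estimates, expectations are conditional on the current state. For a sequence $x_t$, let $[x]=\limsup_nn^{-1}\sum_{t<n}x_t$.

We use four standard facts.

* **(F1)** A non-zero polynomial $P$ of degree at most two in a standard Gaussian vector satisfies $\|P\|_k\le K_k\|P\|_2$, and $\mathbb P(|P|\le\varepsilon\|P\|_2)\le K\sqrt\varepsilon$ [18].
* **(F2)** A standard Gaussian vector conditioned on a convex set has covariance at most $I$. The distribution function of a convex function of a Gaussian vector is log-concave [19].
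* **(F3)** For $n\ge\lambda$, all singular values of an $n\times\lambda$ standard Gaussian matrix lie within $\sqrt\lambda+y$ of $\sqrt n$, with probability at least $1-2e^{-y^2/2}$ [20].
* **(F4)** Let $\xi_t$ be determined by the steps up to $t+1$, with $\sup_t\mathbb E\xi_t^2<\infty$, and let $\mathbb E_t$ be the conditional expectation at time $t$. Then $n^{-1}\sum_{t<n}(\xi_t-\mathbb E_t\xi_t)\to0$ almost surely. In particular, if $X_t\ge0$ and $X_{t+1}-X_t\le\xi_t$, then $[-\mathbb E_t\xi_t]\le0$.

**Normalised coordinates.** Put
$$\tau=\sigma^2\operatorname{tr}(HC),\qquad a=\frac\sigma\tau C^{1/2}H(m-x^*),\qquad B=\frac{\sigma^2}\tau C^{1/2}HC^{1/2}.$$
Samples are ranked by $q(z)=\langle a,z\rangle+\frac12z^TBz$, and $f(m)=\frac\tau2a^TB^{-1}a$. We work in an eigenbasis of $B$, with eigenvalues $b_i$. Then $\sum b_i=1$ and $\kappa=1/(db_{\min})$. Set
$$r=|a|,\qquad\chi=\|B\|_F^2\in[1/d,1],\qquad\nu^2=\operatorname{Var}q=r^2+\chi/2,$$
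$$\Gamma=\frac\chi\nu+\frac{\lambda^2\nu}d\ \ge\ \frac{2\lambda}d\sqrt{d\chi}\ \ge\ \frac{2\lambda}d.\tag{5.1}$$
A state is *spread* if $d\chi\le D$, and *linear* if $r\ge D\sqrt\chi$. A spread state that is not linear satisfies
$$\nu\le2D^{3/2}d^{-1/2}=2d^{-0.44}.\tag{5.2}$$

Let $F$ and $p$ be the distribution function and density of $q$. Let $x_u$ be its $u$-quantile, and $U=F(q)$. By Chebyshev's inequality, $J=[x_{1/8},x_{1/4}]$ has length at most $K\nu$. Hence, by Hölder's inequality,
$$\int_Jp^2\ge\gamma/\nu,\qquad\int_Jp^3\ge\gamma/\nu^2.\tag{5.3}$$

**The weights.** The sequence $w_i$ is decreasing and convex, $w_\lambda=0$, and $\mu\asymp\lambda$. With $\delta_i=w_i-w_{i+1}$, we have $w_i\le K\log(e\lambda/i)/\lambda$ and $\delta_i\le K/(\lambda i)$. For $i\le\lambda/3$ we also have $w_i\ge\gamma/\lambda$, $\delta_i\ge\gamma/\lambda^2$ and $\delta_i-\delta_{i+1}\ge\gamma/\lambda^3$.

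Define $W(u)=\lambda\,\mathbb Ew_{1+\mathrm{Bin}(\lambda-1,u)}$, and define $W_2$ in the same way from the weights $\mu w_i^2$. Both functions decrease, vanish at $1$ and have integral $1$. Moreover,
$$|W'|,|W_2'|\le K\min\Big\{\lambda^2,\frac{\log(e/u)}u\Big\},\qquad W''\ge0,\tag{5.4}$$
$$|W'|\ge\gamma,\qquad W''\ge\gamma,\qquad|W_2'|\ge\gamma|W'|\qquad\text{on }(0,\tfrac14].\tag{5.5}$$

To see this, use $W'(u)=-\lambda(\lambda-1)\mathbb E\delta_{1+\mathrm{Bin}(\lambda-2,u)}$ and the analogous formulas for $W''$ and $W_2'$. The upper bounds follow from the identity
$$\mathbb E\frac{\psi(1+\mathrm{Bin}(n,u))}{1+\mathrm{Bin}(n,u)}=\frac{\mathbb E[\psi(X)1_{X\ge1}]}{(n+1)u},\qquad X\sim\mathrm{Bin}(n+1,u),$$
and from $\log(e\lambda/X)\le\log(e/u)+\lambda u/X$. For the lower bounds, when $u\le1/4$ the random index is at most $\lambda/3$ with probability at least $1/2$, and these indices carry the largest $\delta_i$.

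Put $h=W\circ F$ and $h_2=W_2\circ F$. By exchangeability,
$$\bar g:=\mathbb Eg=\mathbb E[h(q)z],\qquad G:=\mathbb EZ-I=\mathbb E[h(q)(zz^T-I)].$$
Define $G_2$ like $G$, with $h_2$ in place of $h$. Then
$$\mathbb E\,gg^T=\frac{I+G_2}\mu+\Xi,\qquad\Xi=\lambda(\lambda-1)\,\mathbb E[w_{R_1}w_{R_2}z_1z_2^T].\tag{5.6}$$
Bessel's inequality gives, for any $X\in L^2$,
$$|\mathbb E[Xz]|\le\|X\|_2,\qquad\|\mathbb E[X(zz^T-I)]\|_F\le\sqrt2\|X\|_2.\tag{5.7}$$
By (5.4), each moment of $h(q)$ and $h_2(q)$ is bounded uniformly in $\lambda$. So $|\bar g|$, $\|G\|_F$ and $\|G_2\|_F$ are at most $K$.

Finally, let $\Phi,\varphi$ be the standard normal distribution function and density, and put $c_w=\int_0^1|W'|\,\varphi\circ\Phi^{-1}\in[\gamma,K]$. Define $c_2$ likewise from $W_2$. If $n_i$ is minus the mean of the $i$-th normal order statistic, then $c_w=\sum w_in_i$ and $c_2=\mu\sum w_i^2n_i$. Since $w_i$ and $n_i$ both decrease, Chebyshev's association inequality gives $c_2\ge c_w$.

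### 5.2. The mean effect of selection

Let $E_1,E_2$ be independent standard exponential variables, and let $p_{b,k}$ be the density of $q+b(E_1+\dots+E_k)$. For $b>0$ define
$$\alpha(b)=\frac{\mathbb E[h(q)-h(q+bE_1)]}b=\int p_{b,1}\,d(-h),$$
$$\beta(b)=\frac{\mathbb E[h(q)-2h(q+bE_1)+h(q+bE_1+bE_2)]}{b^2}=\int p_{b,2}'\,d(-h).$$
Define $\alpha_2,\beta_2$ likewise from $h_2$. The first lemma allows any $B\succeq0$ with $\nu>0$, of arbitrary trace.

**Lemma 5.1.** *If $b_i>0$, then $\bar g_i=-a_i\alpha(b_i)$ and $G_{ii}=-b_i\alpha(b_i)+a_i^2\beta(b_i)$, and likewise for $G_2$. Moreover,*
$$\gamma/\nu\le\alpha(b_i)\le1/b_i,\qquad b_i\beta(b_i)\le\alpha(b_i).$$

*Proof.* Let $\hat p(t)=\mathbb Ee^{\mathrm itq}$ and $\omega=(1-\mathrm itb_i)^{-1}=\mathbb Ee^{\mathrm itb_iE_1}$. Gaussian integration gives
$$\mathbb E[e^{\mathrm itq}z_i]=\hat p\,\mathrm ita_i\omega,\qquad\mathbb E[e^{\mathrm itq}(z_i^2-1)]=\hat p\,\big(\omega-1+(\mathrm ita_i\omega)^2\big).$$
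Since $\omega-1=\mathrm itb_i\omega$, the identities hold with $e^{\mathrm itx}$ in place of $h$. By uniqueness of Fourier transforms, they hold for every bounded measurable function.

The upper bounds hold because $h$ is non-negative and decreasing, with $\mathbb Eh(q)=1$.

For the lower bound, note that $b_i\le\sqrt2\nu$. Cut $J$ into $n\le K\nu/b_i$ intervals of length at most $b_i$, and let $q'$ be an independent copy of $q$. By (5.5),
$$b_i\alpha(b_i)\ge\gamma\,\mathbb P(q<q'\le q+b_iE_1,\ q'\in J).$$
This event occurs if $E_1\ge1$ and $q<q'$ lie in the same interval. By Cauchy–Schwarz, that has probability at least $\gamma/n$. ∎

**Lemma 5.2** (comparison). *Let $r>0$, and let $\tilde B\succeq0$ satisfy $\tilde Ba=0$. Mark with a tilde the quantities associated with $(a,\tilde B)$. The standard normal variables $N=\Phi^{-1}(U)$ and $\tilde N=\Phi^{-1}(\tilde U)$ satisfy*
$$\|N-\tilde N\|_4+\|G-\tilde G\|_F+\|G_2-\tilde G_2\|_F\le K\|B-\tilde B\|_F/r.$$

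*Proof.* The linear and quadratic parts of $\tilde q$ are independent. Jensen's inequality for the concave function $\varphi\circ\Phi^{-1}$ therefore shows that $\psi=\Phi^{-1}\circ\tilde F$ is $1/r$-Lipschitz, a fact familiar from randomised smoothing [21].

Let $N_1=\psi(q-\mathbb Eq+\mathbb E\tilde q)$. By (F1), $\|N_1-\tilde N\|_4\le K\|B-\tilde B\|_F/r$. The variable $N$ is an increasing function of $N_1$, and monotone couplings minimise the $L^4$ distance. Hence $\|N-N_1\|_4\le\|\tilde N-N_1\|_4$, which bounds the first term.

By (5.4), the derivatives of $W\circ\Phi$ and $W_2\circ\Phi$ are at most $K(1+|t|)^3$ in absolute value. Hölder's inequality and (5.7) bound the other two terms. ∎

The expected step of the mean contracts $a$. We measure this contraction by
$$T=\nu^{-1}\sum_ib_ia_i^2\alpha(b_i)\ge0.$$

**Lemma 5.3.** $\langle B,G\rangle\le-\gamma\chi/\nu+KT$.

*Proof.* Lemma 5.1 gives
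$$\langle B,G\rangle\le-\gamma\chi/\nu-\langle a,\bar g\rangle\le-\gamma\chi/\nu+Kr.$$
If $r\le\varepsilon\nu$ with $\varepsilon\le1/2$, then $\nu^2\le\chi$ and $r\le\varepsilon\chi/\nu$. The claim follows in this case, for a small absolute $\varepsilon$.

Suppose that $r>\varepsilon\nu$. Put $e=a/r$, $\rho=e^TBe$ and $\tilde B=(I-ee^T)B(I-ee^T)$. Then
$$\|B-\tilde B\|_F^2=\chi-\|\tilde B\|_F^2\le2|Be|^2\le3\nu\rho.$$
By symmetry, $\tilde G$ is block diagonal on $\mathbb Re\oplus e^\perp$. Lemma 5.1, applied to $(a,\tilde B)$, gives
$$\langle B,\tilde G\rangle=\langle\tilde B,\tilde G\rangle+\rho\,e^T\tilde Ge\le-\gamma\chi/\nu+K\rho.$$
Lemma 5.2 gives $\langle B,G-\tilde G\rangle\le K\sqrt{\rho\chi/\nu}$. We conclude by Young's inequality, since $T\ge\gamma\rho r^2/\nu^2\ge\gamma\rho$. ∎

The next lemma relates the total force of selection to the term that makes the step size decrease. Put
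$$\Theta=\|G\|_*+1/\nu.$$

**Lemma 5.4.** $\operatorname{tr}G_2\le K-\gamma\Theta$, *and* $\Theta+\|G_2\|_*\le K+K\sqrt{d\chi}/\nu$.

*Proof.* For $r\le\sqrt\chi$, the second claim follows from $\|\cdot\|_*\le\sqrt d\|\cdot\|_F$. For larger $r$, combine this inequality with Lemma 5.2 for $\tilde B=0$, where $\tilde G$ and $\tilde G_2$ have rank at most one.

For the first claim, let $v_u=\mathbb E[z1_{U\le u}]$. Hölder's inequality gives $|v_u|\le Ku^{3/4}$. The set $\{U\le u\}$ is convex, so by (F2)
$$\mathbb E[(zz^T-I)1_{U\le u}]=v_uv_u^T/u-Q_u,\qquad Q_u\succeq0.$$
Integrate this identity against $|W'|$ and $|W_2'|$. With $n(u)=\operatorname{tr}Q_u$ and $A=\int_0^{1/4}|W'|n$, we obtain from (5.4) and (5.5)
$$\|G\|_*\le K+A+K\int_{1/4}^1n,\qquad\operatorname{tr}G_2\le K-\gamma A.\tag{5.8}$$

By (F1), $x_{1/8}-x_{1/16}\ge\gamma\nu$. Since $F$ is log-concave, it follows that $p\le K/\nu$ on $[x_{1/8},\infty)$. For an interval $\mathcal I\subset[1/8,1]$, apply Gaussian integration by parts to the Lipschitz function $x\mapsto|\mathcal I\cap[F(x),1]|$. This gives
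$$\int_{\mathcal I}n=\mathbb E\big[p(q)1_{U\in\mathcal I}\langle z,\nabla q\rangle\big]+O(1)=\int_{F^{-1}(\mathcal I)}p^2+O(1),$$
because $\langle z,\nabla q\rangle$ has mean $1$ and variance at most $4\nu^2$.

Taking $\mathcal I=[1/8,1/4]$ and using (5.3), we get $1/\nu\le K(1+A)$. Taking $\mathcal I=[1/4,1]$, we get $\int_{1/4}^1n\le K+K/\nu$. Thus $\Theta\le K(1+A)$, and (5.8) proves the claim. ∎

We also need smoothness of the density. We have
$$|\hat p(t)|=\prod_i(1+t^2b_i^2)^{-1/4}\exp\Big(-\frac{t^2a_i^2}{2(1+t^2b_i^2)}\Big).$$
The eigenvalues $b_i\ge1/(2d)$ sum to at least $1/2$. By Cauchy–Schwarz, a spread state has at least $d/(4D)$ of them. In a spread state, therefore,
$$\int|t|^j\prod_i(1+t^2b_i^2)^{-1/4}\,dt\le K(dD)^{(j+1)/2},\qquad j=0,1,2.\tag{5.9}$$

**Lemma 5.5.** *In a spread and linear state, for every $i$,*
$$\nu\alpha(b_i)=c_w+o(1),\qquad\nu\alpha_2(b_i)=c_2+o(1),\qquad\beta(b_i)\ge0,\qquad\nu^2|\beta_2(b_i)|\le K.$$

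*Proof.* Let $\Phi_\nu,\varphi_\nu$ describe the law $N(\frac12,\nu^2)$. For $|t|\le\chi^{-1/2}$, expand $\log\hat p$ to second order. For $k\le2$, the Fourier transforms of $p_{b_i,k}$ and $\varphi_\nu$ then differ by at most $K\sqrt\chi(|t|+\nu^2|t|^3)e^{-t^2r^2/4}$.

For larger $|t|$, the exponential factors in $|\hat p|$ have product at most $e^{-r^2/(4\chi)}$. On that range we use (5.9), together with $\nu\sqrt{dD}\le2r^2/\chi$ and $r^2/\chi\ge D^2$. Fourier inversion yields
$$\|F-\Phi_\nu\|_\infty+\nu\|p_{b_i,1}-\varphi_\nu\|_\infty+\nu^2\|p_{b_i,2}'-\varphi_\nu'\|_\infty\le K/D.$$

Replace $p_{b_i,k}$ by $\varphi_\nu$ in the definitions of $\alpha$ and $\beta$, integrate by parts, and then replace $F$ by $\Phi_\nu$. By (5.4), this changes $\nu\alpha$ and $\nu^2\beta$ by at most $K\lambda^2/D=o(1)$. The resulting values are $c_w$ and
$$\int(W\circ\Phi)\varphi''=\tfrac12\int(W''\circ\Phi)\varphi^3\ge\gamma.$$
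The same computation with $W_2$ gives the other two claims. ∎

**Lemma 5.6** (small eigenvalues). *Let $\Pi=\operatorname{diag}(\pi_i)\succeq0$ have trace one. Suppose that $\sum\pi_ib_i\le3b_{\min}$, and that $\pi_i\le4/(d^2b_i)$ whenever $b_i\ge2/d$. Then*
$$-\langle\Pi,G\rangle\le\frac{K\Theta}{\kappa d}+o(1)\Gamma.$$

*Proof.* *Spread and linear states.* Lemma 5.5 gives $G_{ii}\ge-Kb_i/\nu$, which suffices.

*Spread states that are not linear.* By (5.2) and (5.9), $\|p^{(j)}\|_\infty\le K(D^2/\nu)^{j+1}$ for $j\le2$. So $\alpha$ and $\beta$ extend continuously to $b=0$. By (5.3) and (5.5),
$$\alpha(0)=\int|W'(F)|p^2\ge\gamma/\nu,\qquad\beta(0)=\tfrac12\int W''(F)p^3\ge\gamma/\nu^2.$$
The total variation of $h$ is at most $K\log^2\lambda$. Hence, for $b\le\nu/D^7$,
$$\alpha(b)=(1+o(1))\alpha(0),\qquad0\le\beta(b)\le D^5/\nu^2.$$

Call $b_i$ large if $b_i>\nu/D^7$. There are at most $2D^{14}$ large eigenvalues, their sum is at most $\chi D^7/\nu=o(1)$, and each exceeds $2/d$. Summing Lemma 5.1 over the other indices gives $\alpha(0)\le2\|G\|_*+2D^5\le K\Theta$, by (5.2). So $G_{ii}\ge-Kb_i\Theta$ for those indices. The large eigenvalues contribute at most $KD^{21}/(d^2\nu)=o(1)\chi/\nu$ to $-\langle\Pi,G\rangle$.

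*States that are not spread.* We claim that
$$G_{ii}\ge-K\lambda^2\,\frac{b_i}\nu\log\Big(e+\frac\nu{b_i}\Big).\tag{5.10}$$
This is trivial if $b_i\ge\nu$. Otherwise let $q_0=q-\frac12b_iz_i^2$, with distribution function $F_0$ and density $p_0$. For $q_0$, the entry $G_{ii}$ becomes $\frac12a_i^2\int W''(F_0)p_0^3\ge0$, or $0$ if $a_i=0$.

Let $z'$ be an independent copy of $z$, and let $\mathcal A$ be the event that $q$ and $q_0$ order $z,z'$ differently. By (5.4),
$$G_{ii}\ge-K\lambda^2\,\mathbb E[(1+z_i^2)1_{\mathcal A}].$$
Put $x=(z-z')/\sqrt2$, $y=(z+z')/\sqrt2$ and $n=\sqrt2a+By-b_iy_ie_i$. Then $x$, $y_i$ and $n$ are independent, and $\mathcal A$ implies $|\langle x,n\rangle|\le b_i|x_iy_i|$.

Condition on $n$, write $x=\xi n/|n|+x^\perp$, and put $\varepsilon=b_i/|n|$. On $\mathcal A$, either $\varepsilon|y_i|\ge1/2$ or $|\xi|\le2\varepsilon|y_ix_i^\perp|$. So the conditional expectation of $(1+z_i^2)1_{\mathcal A}$ is at most $K\min(1,\varepsilon)$. Since $\mathbb E|n|^2\ge\nu^2$, (F1) gives $\mathbb P(|n|\le s\nu)\le Ks$. Integrating over $n$ proves (5.10).

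The function $s\log(e+1/s)$ is increasing and concave, and $\sum\pi_ib_i\le3/d$. Thus
$$-\langle\Pi,G\rangle\le K\lambda^2\log(e+d\nu)/(d\nu).$$
This is $o(1)\chi/\nu$ for $\nu\le d$, because $d\chi>D$. For $\nu>d$ it is $o(1)\lambda^2\nu/d$. ∎

### 5.3. Fluctuations and the step size

Let $Y=\mu|g|^2-d$. By (5.6), $\mathbb EY=\operatorname{tr}G_2+\mu\operatorname{tr}\Xi$.

**Lemma 5.7.** *In every state, $\operatorname{Cov}(g)\preceq KI/\lambda$, $\|\Xi\|_*\le K$ and $\mathbb EY^2=o(\lambda d)$. In a linear state, $\operatorname{tr}\Xi=c_w^2+o(1)$.*

*Proof.* *The covariance.* Fix a unit vector, and let $y_k$ be the component along it of the sample of rank $k$. Deleting the first sample, and using the weights $w_1,\dots,w_{\lambda-1}$ for the rest, changes this component of $g$ by
$$-w_{R_1}y_{R_1}+\sum_{k\ge R_1}\delta_ky_{k+1}.$$
The first term has second moment at most $K/(\lambda\mu)$, since $\|h_2(q)\|_2\le K$. The rank $R_1$ is uniform and independent of $(y_k)$. Hardy's inequality,
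$$\sum_R\Big(\sum_{k\ge R}|y_{k+1}|/k\Big)^2\le4\sum_ky_k^2,$$
therefore bounds the second moment of the second term by $K/\lambda^2$. The Efron–Stein inequality gives the covariance bound.

*The matrix $\Xi$.* Condition on the ordered values $s_1<\dots<s_{\lambda-2}$ of $U_3,\dots,U_\lambda$, and put $s_{\lambda-1}=1$. Then
$$w_{R_1}w_{R_2}=\sum_{k=1}^{\lambda-1}\sum_{l=1}^{\lambda-2}\delta_k\delta_{l+1}\,1\{\min(U_1,U_2)<s_k,\ \max(U_1,U_2)<s_l\}.$$
For $s=s_k$ and $t=s_l$, the expectation of $z_1z_2^T$ times this indicator is $v_tv_t^T$ if $t\le s$. Otherwise it is $v_sv_t^T+v_tv_s^T-v_sv_s^T$. In both cases its nuclear norm is at most $K(st)^{3/4}$. Since $\|s_k^{3/4}\|_2\le K(k/\lambda)^{3/4}$,
$$\|\Xi\|_*\le K\Big(\sum_{k\le\lambda}k^{-1}(k/\lambda)^{3/4}\Big)^2\le K.$$

In a linear state, compare with $\tilde B=0$. By Lemma 5.2 and Chebyshev's inequality, the events $\{U\le s\}$ and $\{\tilde U\le s\}$ differ with probability at most $KD^{-2/3}$. So $|v_s-\tilde v_s|\le KD^{-1/3}$, and
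$$|\operatorname{tr}\Xi-\operatorname{tr}\tilde\Xi|\le KD^{-1/3}\log^2\lambda=o(1).$$
The matrix $\tilde\Xi$ is a multiple of $aa^T$, and $|\mathbb E\tilde g|=c_w$. By (5.6) and the covariance bound, $\operatorname{tr}\tilde\Xi=c_w^2+O(1/\lambda)$.

*The second moment of $Y$.* Write $Y=u^TAu$, with $u_j=\sqrt\mu w_{R_j}$ and $A_{jl}=\langle z_j,z_l\rangle-d1_{j=l}$. Here $|u|=1$, and by (F3) each $L^k$ norm of $\|A\|_{\rm op}$ is $O(\sqrt{\lambda d})$.

Let $u_j^0=\sqrt\mu W(U_j)/\lambda$. As $\lambda\to\infty$, the variable $\lambda w_{R_1}$ converges in probability to $2\log_+(1/(2U_1))$, with bounded moments of every order. Its conditional mean given $U_1$ is $W(U_1)$. Hence $\mathbb E|u-u^0|^8=o(1)$, and
$$\|Y-(u^0)^TAu^0\|_2=o(\sqrt{\lambda d}).$$

The diagonal part of $(u^0)^TAu^0$ has $L^2$ norm at most $K\sqrt d$. Its off-diagonal part is $\mu\lambda^{-2}\sum_{j\ne l}\langle X_j,X_l\rangle$, where the vectors $X_j=W(U_j)z_j$ are independent and $\mathbb EX_jX_j^T\preceq KI$. Expanding the square bounds its second moment by $K(d+\lambda^2)\le Kd$. ∎

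**Lemma 5.8.** *In every state,*
$$\gamma\lambda-K\sqrt{d\chi}/\nu\ \le\ d\,\mathbb E\zeta\ \le\ K\lambda-\gamma\Theta,\tag{5.11}$$
$$\mathbb Ee^{\pm\zeta}=1\pm\mathbb E\zeta+o(\lambda/d),\qquad\|e^{\pm\zeta}-1\|_2^2=o(\lambda/d).\tag{5.12}$$
*In a spread and linear state,*
$$d\,d_\sigma\mathbb E\zeta\le\mu(c_w^2+o(1))-(c_w-o(1))/\nu.\tag{5.13}$$

*Proof.* Since $\mathbb E|z_1|=\sqrt d(1+O(1/d))$,
$$\zeta=\frac Y{dd_\sigma}+O\Big(\frac{Y^2}{d^2}+\frac1d\Big),\qquad|\zeta|\le\frac{K(1+|Y|)}d.$$
By (F3), $\|\zeta\|_k\le K_k\sqrt{\lambda/d}$, and $e^{|\zeta|}$ has bounded moments. Lemma 5.7 and Taylor's formula now give (5.12), as well as
$$d\,d_\sigma\mathbb E\zeta=\operatorname{tr}G_2+\mu\operatorname{tr}\Xi+o(\lambda).$$
Lemmas 5.4 and 5.7 then give (5.11). For its lower bound in a state that is not linear, use $\sqrt{d\chi}/\nu\ge\sqrt d/(2D)\ge\lambda$. Finally, (5.13) follows from Lemmas 5.1, 5.5 and 5.7, and from $c_2\ge c_w$. ∎

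The step size cannot decay much faster than the objective does. This bounds the average force of selection.

**Lemma 5.9.** *Almost surely, $\liminf t^{-1}\log f(m_t)\ge-2\lambda/d$. If $c\le1/d$, then almost surely $[\Theta]\le K\lambda$.*

*Proof.* We may assume that $m_0\ne x^*$, by starting at time one if necessary. Put $y=\sigma^{-1}C^{-1/2}(m-x^*)$ and $Q=\sigma^2|y|^2$. On the orthogonal complement of the samples, $M$ equals $(1-c)I$. If $y^\perp$ is the projection of $y$ on that complement, then
$$Q^+=\sigma^2(y+g)^TM^{-1}(y+g)\ge\frac Q{1-c}\,\frac{|y^\perp|^2}{|y|^2}.$$

The ratios $|y^\perp|^2/|y|^2$ are independent over time, with law $\mathrm{Beta}(\frac{d-\lambda}2,\frac\lambda2)$. By Jensen's inequality, their mean logarithm is at least $-\log\frac{d-2}{d-\lambda-2}\ge-2\lambda/d$. The smallest eigenvalue $s_t$ of $\Sigma_t$ is at least $(1-c)^ts_0$, and $2f(m_t)\ge s_tQ_t$. This proves the first claim.

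Now let $c\le1/d$. The increments of $\log\operatorname{tr}\Sigma_t$ are at most $c(\langle B,Z\rangle-1)$, which has mean at most $Kc$. Also,
$$r_t^2\ge\frac{2f(m_t)s_t}{\sigma_t^2(\operatorname{tr}\Sigma_t)^2}.$$
By (F4) and the first claim, there is an absolute $K_1$ such that, almost surely,
$$\log r_t^2\ge-\log\sigma_t^2-K_1\lambda t/d\qquad\text{for all large }t.$$

By (5.11), $\mathbb E_t\zeta_t\ge0$ whenever $r_t^2\ge d$. So, for large $t$, the process $\log\sigma_t^2$ has non-negative drift below the line $-K_1\lambda t/d-\log d$. Its increments are at least $-2$, and its martingale part grows sublinearly by (F4). Considering its last visit above the line, we obtain
$$\liminf t^{-1}\log\sigma_t^2\ge-K_1\lambda/d.$$
Thus $[-\mathbb E_t\zeta_t]\le K_1\lambda/d$. The upper bound in (5.11) gives $[\Theta]\le K\lambda$. ∎

### 5.4. Three potentials

In this subsection we assume $c\le\lambda^2/d^2$. From now on we write $\bar c=c/(1-c)$.

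**Lemma 5.10.** *We have $\sup_t\mathbb E\nu_t^2<\infty$, and*
$$\mathbb E\nu^+-\nu\le-\frac T4-\frac{\gamma\lambda\nu}d+\frac{K\chi}{\lambda\nu}.$$

*Proof.* With $\hat a=a+Bg$, the update gives
$$(\nu^+)^2=\frac{e^{-\zeta}\hat a^TM\hat a+\frac12\operatorname{tr}(BMBM)}{(\operatorname{tr}BM)^2}.$$
We have $(1-c)I\preceq M\preceq I+c\sum_jz_jz_j^T$. By (F1), it follows that
$$\mathbb E(\nu^+)^2\le\mathbb E\big[e^{-\zeta}|\hat a|^2\big]+\chi/2+Kc(\lambda\nu^2+\lambda^3).$$
The last term is $o(1)(\lambda\nu^2/d+\chi/\lambda)$.

Because $b_i\alpha(b_i)\le1$, Lemmas 5.1 and 5.7 give
$$\mathbb E|\hat a|^2-r^2\le-\sum_ia_i^2b_i\alpha(b_i)\big(2-b_i\alpha(b_i)\big)+\frac{K\chi}\lambda\le-\nu T+\frac{K\chi}\lambda.$$
Next, $\|\langle Ba,g\rangle\|_2\le\nu T+Kr\sqrt{\chi/\lambda}$ and $\||Bg|^2\|_2\le K\lambda\chi$. By (5.12) and Cauchy–Schwarz,
$$\mathbb E\big[(e^{-\zeta}-1)|\hat a|^2\big]\le-r^2\mathbb E\zeta+o(1)\big(\nu T+\lambda\nu^2/d+\chi/\lambda\big).$$
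By (5.11), the identity $r^2=\nu^2-\chi/2$ and Young's inequality, $-r^2\mathbb E\zeta\le-\gamma\lambda\nu^2/d+K\chi/\lambda$. Altogether,
$$\mathbb E(\nu^+)^2-\nu^2\le-\nu T/2-\gamma\lambda\nu^2/d+K\chi/\lambda.$$
This proves the moment bound. The drift bound follows from $\nu^+-\nu\le((\nu^+)^2-\nu^2)/(2\nu)$. ∎

For a positive definite matrix $A$ with smallest eigenvalue $s_{\min}$, define
$$\mathcal B(A)=\max_{0<s<s_{\min}}\Big\{\log s-\frac sd\operatorname{tr}(A-sI)^{-1}\Big\},\qquad\Psi(A)=\log\frac{\operatorname{tr}A}d-\mathcal B(A).$$
The function $\Psi$ is scale invariant and depends only on the spectrum. Testing with $s=s_{\min}/2$ shows that $\Psi=\Psi(B)$ satisfies
$$\log\kappa\le\Psi\le\log\kappa+2.\tag{5.14}$$

**Lemma 5.11.** *We have $\Psi^+-\Psi\le\bar c\,\xi$ for a random variable $\xi$ with $\mathbb E\xi^2\le K\lambda^2$ and*
$$\mathbb E\xi\le-\frac{\gamma\chi}\nu+KT+\frac{K\Theta}{\kappa d}+o(1)\Gamma+\frac{Kcd}\lambda.$$

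*Proof.* Let $s$ be the maximiser for $B$. Put
$$S=(B-sI)^{-1},\qquad\Omega=BS,\qquad\Pi=\frac sdBS^2.$$
Optimality of $s$ gives $\operatorname{tr}\Pi=1$. We have $\Omega-I\preceq\Omega^2-\Omega=d\Pi$, so $\operatorname{tr}\Omega\le2d$ and $\operatorname{tr}\Omega^2\le3d$. Hence $\langle\Pi,B\rangle=\frac sd\operatorname{tr}\Omega^2\le3b_{\min}$. Since $s\le1/d$, the other hypothesis of Lemma 5.6 holds too.

The matrix $B^+$ has, up to scale, the spectrum of $B+X$, where $X=\bar cB^{1/2}ZB^{1/2}\succeq0$. Use the same $s$ for $B+X$, together with
$$(S^{-1}+X)^{-1}\preceq S-SXS+SXSXS.$$
This gives $\Psi^+-\Psi\le\bar c\,\xi$, where
$$\xi=\langle B-\Pi,Z\rangle+\bar c\sum_{j,l}w_{R_j}w_{R_l}(z_j^T\Pi z_l)(z_j^T\Omega z_l).$$

The diagonal terms of the sum have total mean $\mu^{-1}\mathbb E[h_2(q)(z^T\Pi z)(z^T\Omega z)]\le Kd/\lambda$. The other terms have total mean at most $\lambda^2\|\Pi\|_F\|\Omega\|_F\le Kd/\lambda$. Lemmas 5.3 and 5.6 now bound $\mathbb E\xi$. By (F1), $\|\xi\|_2\le K\lambda+Kc\lambda^2d\le K\lambda$. ∎

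The third potential measures progress. Put
$$\Lambda=f(m)+\eta\tau,\qquad\eta=\frac{d\,d_\sigma}{\mu^2c_w^2}\asymp\frac d{\lambda^2}.$$

**Lemma 5.12.** *In every state, $\mathbb E\Lambda^+-\Lambda\le K\tau/\lambda$. In a spread state, $\mathbb E\Lambda^+-\Lambda\le-\tau/(4\mu)$.*

*Proof.* We have $\tau^+=\tau e^\zeta\operatorname{tr}(BM)$. By (5.12),
$$\frac{\mathbb E\Lambda^+-\Lambda}\tau=\langle a,\bar g\rangle+\tfrac12\mathbb E\,g^TBg+\eta\,\mathbb E\zeta+o(1/\lambda).$$
Lemma 5.1 gives $\langle a,\bar g\rangle+\frac12\bar g^TB\bar g\le0$. By Lemma 5.7 and (5.11), the right-hand side is therefore at most $K/\lambda-\gamma/(\lambda^2\nu)$. This proves the first claim. By (5.2), it also proves the second for states that are not linear.

In a spread and linear state, Lemma 5.5 gives $\langle a,\bar g\rangle=-(c_w+o(1))\nu$. By (5.6),
$$\mathbb E\,g^TBg\le1/\mu+K\sqrt\chi=(1+o(1))/\mu.$$
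With $x=\mu c_w\nu$, inequality (5.13) yields
$$\mu\,\frac{\mathbb E\Lambda^+-\Lambda}\tau\le\frac32+o(1)-(1-o(1))\Big(x+\frac1x\Big)\le-\frac14.\qquad∎$$

### 5.5. Proofs of the theorems

*Proof of Theorem 3.1(i).* Let $V=\Psi/\bar c+\varepsilon\lambda\nu\ge0$. Choose the absolute constant $\varepsilon$ so small that the last term in Lemma 5.10 cancels at most half of the first term in Lemma 5.11. By (5.1), $cd/\lambda\le c_0\Gamma$. For small $c_0$ and large $\lambda_0$, the increment of $V$ is therefore bounded above by a variable with conditional mean at most
$$-\gamma(\Gamma+\lambda T)+\frac{K\Theta}{\kappa d}.\tag{5.15}$$
The constants do not change if we later decrease $c_0$ or increase $\lambda_0$.

Lemma 5.4 gives $\Theta\le Kd\Gamma$. So (5.15) is at most $-\gamma\lambda/d$ when $\kappa>L$, for any sufficiently large $L$. Optional stopping bounds the expected hitting time by $KdV_0/\lambda$. The stated bound follows from (5.14), from $c\lambda\le1$, and from $\nu_0\le1+|C_0^{-1/2}(m_0-x^*)|/\sigma_0$.

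Next, (F4), (5.15) and Lemma 5.9 give, almost surely,
$$[\Gamma]\le K\lambda/d,\qquad[T]\le K/d.$$
By (5.1), there is an absolute $L_1$ such that
$$\big[1\{\nu>L_1/\lambda\}\big]\le\frac1{20},\qquad\big[1\{\text{not spread}\}\big]\le KD^{-1/2}.\tag{5.16}$$

For $\ell>0$, let $\omega(x)=\int_0^x\min\{1,(y-\ell)_+\}\,dy$. This function is non-decreasing and its derivative is 1-Lipschitz, so
$$\omega(\Psi^+)-\omega(\Psi)\le\bar c\,\omega'(\Psi)\xi+\bar c^2\xi^2/2.$$
When $\omega'(\Psi)>0$, we have $\kappa\ge e^{\ell-2}$. Applying (F4) and Lemma 5.11 once more, we get
$$\Big[\omega'(\Psi)\frac\chi\nu\Big]\le K[T]+\frac{Ke^{-\ell}[\Theta]}d+(Kc_0+o(1))\frac\lambda d\le K\big(e^{-\ell}+c_0+o(1)\big)\frac\lambda d.$$

If $\Psi\ge\ell+1$ and $\nu\le L_1/\lambda$, the quantity averaged on the left is at least $\lambda/(L_1d)$. Taking $\ell$ and $\lambda_0$ large and $c_0$ small, such times have upper density at most $1/20$. With $L\ge e^{\ell+1}$, we conclude from (5.14) and (5.16) that
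$$\{t:\kappa_t\le L,\ \nu_t\le L_1/\lambda\}\quad\text{has lower density at least }9/10.\qquad∎\tag{5.17}$$

*Proof of Theorem 4.1.* The lower bound is part of Lemma 5.9.

For the upper bound, use $\log\Lambda^+-\log\Lambda\le(\Lambda^+-\Lambda)/\Lambda$. This variable has second moment bounded uniformly over states, because $r^2\le2f(m)/\tau$ and $\Lambda\ge\eta\tau$. By Lemma 5.12, its conditional mean is at most $K\lambda/d$ in every state, and it is negative in spread states.

At the times in (5.17),
$$\Lambda/\tau\le\tfrac12\nu^2\kappa d+\eta\le Kd/\lambda^2.$$
If the state is also spread, the conditional mean is therefore at most $-\gamma\lambda/d$. By (5.16), (5.17) and (F4),
$$\limsup_{t\to\infty}\frac1t\log\Lambda_t\le-\big(\gamma-KD^{-1/2}\big)\frac\lambda d.$$
Since $f(m_t)\le\Lambda_t$, the theorem follows. ∎

*Proof of Theorem 3.1(ii).* Let $k=\lfloor d/2\rfloor$ and $\theta=k/d$. Fix a $d\times k$ matrix $O$ with orthonormal columns, and put
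$$X_t=\log\det(O^TC_tO)-\theta\log\det C_t.$$
With $\operatorname{cond}$ denoting the spectral condition number,
$$X_t\le k\log\operatorname{cond}(C_t)\le k\log\big(d\kappa_t\operatorname{cond}(H)\big).\tag{5.18}$$
Let $P$ be the orthogonal projection on the range of $C^{1/2}O$. It is determined by the current state. The powers of $1-c$ cancel in the increment of $X_t$, which equals
$$\Delta=\log\det(I+\bar cPZP)-\theta\log\det(I+\bar cZ).$$
For fixed $d$ and $c$, this variable has second moment bounded uniformly over states.

*The case $c\le d^{-9/8}$.* For $x\ge0$, we have $x-x^2/2\le\log(1+x)\le x-x^2/2+x^3$. Hence
$$\Delta\ge\bar c\langle P-\theta I,Z\rangle+\tfrac12\bar c^2\big(\theta\|Z\|_F^2-\|PZP\|_F^2\big)-\bar c^3(\operatorname{tr}Z)^3.$$
By (F3), whatever the ranking,
$$\mathbb E\|Z\|_F^2=(1+o(1))\frac{d^2}\mu,\qquad\mathbb E\|PZP\|_F^2=(1+o(1))\frac{k^2}\mu,\qquad\mathbb E(\operatorname{tr}Z)^3\le Kd^3.$$
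Since $\operatorname{tr}(P-\theta I)=0$ and $cd\lambda=o(1)$, it follows that
$$\mathbb E\Delta\ge-\bar c\,\Theta+\gamma\bar c^2d^2/\lambda.$$
By Lemma 5.9, $[\Theta]\le K\lambda$. For $c\ge K_0\lambda^2/d^2$ with $K_0$ large, (F4) then gives $\liminf X_t/t\ge\gamma c^2d^2/\lambda$.

*The case $c>d^{-9/8}$.* Let $s_-$ be the smallest eigenvalue of the Gram matrix of the $Pz_j$. Let $s_+$ be the largest eigenvalue of the Gram matrix of the $z_j$. Writing the two determinants in terms of these $\lambda\times\lambda$ matrices gives
$$\Delta\ge\sum_i\psi(\bar cw_id)-\lambda\log_+\frac k{s_-}-\lambda\log_+\frac{s_+}d,$$
where
$$\psi(x)=\log(1+\theta x)-\theta\log(1+x)\ge\gamma\min(x^2,1).$$
At least $\lambda/4$ weights exceed $\gamma/\lambda$. So the sum is at least $\gamma\min\{c^2d^2/\lambda,\lambda\}\ge\gamma d^{-1/4}/\lambda$.

The diagonal entries of the inverse of the first Gram matrix are reciprocals of chi-squared variables with $k-\lambda+1$ degrees of freedom. Hence $\|1/s_-\|_2\le K\lambda/d$. By (F3) and Cauchy–Schwarz, the two error terms have total mean at most $K\lambda^3/\sqrt d=o(d^{-1/4}/\lambda)$.

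In both cases, (F4) yields $\liminf X_t/t\ge\gamma\min\{c^2d^2/\lambda,\lambda\}$ almost surely. The claim follows from (5.18). ∎
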